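# A SHORT PROOF OF GLOBAL CONVERGENCE FOR THE GE–XIA MODIFIED BFGS ALGORITHM WITH A SMALL THRESHOLD OR WEIGHT

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ge and Xia proposed a modified BFGS algorithm for convex functions whose Hessian is singular only at the minimizer. We give a short proof of their global convergence theorem. We keep their assumptions of fourth-order smoothness and nondegeneracy, a compact level set, bounded quasi-Newton matrices, and stepsizes bounded away from zero. We show that every infinite run converges to the minimizer if either the switching threshold or the weighted correction term is small. The original proof requires both the threshold and the weight to be small, and an example shows that the two restrictions cannot both be removed. The new proof uses neither Zoutendijk's theorem nor a trace–determinant estimate.

2020 Mathematics Subject Classification: 90C53, 90C25.

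Keywords and phrases: convex minimization, singular Hessian, modified BFGS algorithm, sufficient decrease, global convergence.

## 1. Introduction

We consider the problem of finding the minimizer $x^*$ of a smooth convex function $f$ of $n$ variables when $\nabla^2f(x^*)$ is singular. Tensor methods [10] treat such problems by adding higher-order terms to the quadratic model. Ge and Xia [4] instead form a function $\hat f=f+\lambda h$ whose Hessian at $x^*$ is positive definite. Their algorithm uses a BFGS update of Li–Fukushima type [6], and replaces $\nabla f$ by a difference approximation of $\nabla\hat f$ when a test quantity is at most a threshold $\delta$. Local convergence of such a method is studied in [5].

The main result of [4], Theorem 3.1, states that the iterates converge to $x^*$. Its proof uses five lemmas to estimate the curvature pairs, followed by the trace–determinant argument of Byrd and Nocedal [2] and Zoutendijk's theorem. Along the way it takes $\delta$ small (Lemmas 3.4 and 3.5), takes $\lambda$ small (before (3.9)), and invokes an assumption $H_7$ that the theorem does not list.

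The analyses of ordinary BFGS on convex functions, from Powell [9] to the recent short one of Ding, Jin, Yang and Zhou [3], concern directions computed from the true gradient, so they do not cover this algorithm. The textbook argument for matrices with bounded condition numbers [7, Section 3.2] does apply when $H_7$ holds and $\lambda$ is small. However, the inequality in $H_7$ fails at points arbitrarily close to $x^*$ (Remark 3.2).

All these arguments estimate the angle between the search direction and $-\nabla f$, which we avoid. Sufficient decrease and strict convexity force the steps to tend to zero, whatever their directions. Hence the vector used in place of the gradient tends to zero, and this can happen only at $x^*$.

The ingredients have precedents. Proving first that the steps vanish is a classical strategy; see Ortega and Rheinboldt [8, Chapter 14]. The property of strictly convex functions that we use is known as sequential consistency of the Bregman distance [1]. The positive definiteness of $\nabla^2\hat f(x^*)$, and the calculation behind it, are due to Ge and Xia [4, Section 2]. We prove everything that we use.

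Section 2 recalls the algorithm, Section 3 contains the proof, and Section 4 shows that a restriction on the parameters is necessary.

## 2. The Algorithm

Let $D\subseteq\mathbb R^n$ be open and convex, and write $G=\nabla^2f$. The setting of [4] is the following.

**Assumption 1.** $f\in C^4(D)$, and $\nabla f(x^*)=0$ at a point $x^*\in D$.

**Assumption 2.** $G(x)$ is positive definite for all $x\in D\setminus\{x^*\}$.

Thus $f$ is strictly convex on $D$, and $x^*$ is its only stationary point there.

Let the columns of $U\in\mathbb R^{n\times s}$ be a basis of $N=\operatorname{Null}G(x^*)$. Fix $P\in\mathbb R^{n\times s}$ with $P^TU$ nonsingular, and fix $q\in\mathbb R^s$. The matrix $A(x)=G(x)+PP^T$ is positive definite on $D$, so
$$
\mu=A^{-1}Pq,\qquad t=A^{-1}G\mu,\qquad h=\mu^TG\mu
$$
are $C^2$ functions of $x$. The vector $u=U(P^TU)^{-1}q\in N$ satisfies $A(x^*)u=Pq$. Hence
$$
\mu(x^*)=u,\qquad t(x^*)=0,\qquad h(x^*)=0 .
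$$
We regard $f'''(x)$ and $f^{(4)}(x)$ as symmetric multilinear forms. Differentiating $A\mu=Pq$ gives $\mu'(x)d=-A^{-1}f'''(x)[d,\mu,\cdot\,]$, and therefore
$$
\nabla h(x)=f'''(x)[\mu,\ \mu-2t,\ \cdot\,].\tag{2.1}
$$

The algorithm approximates (2.1) by the difference quotients of [4, (2.11)–(2.13)]:
$$
c(x,\tau)=\frac{\nabla f(x+\tau\mu)-2\nabla f(x)+\nabla f(x-\tau\mu)}{\tau^2}-2\,\frac{G(x+\tau\mu)-G(x)}{\tau}\,t,\tag{2.2}
$$
where $\mu=\mu(x)$ and $t=t(x)$. For a fixed constant $K$, put
$$
g_k=\nabla f(x_k)+\lambda c_k,\qquad c_k=c(x_k,\tau_k),\qquad 0<\tau_k\le K\|\nabla f(x_k)\|.\tag{2.3}
$$
In [4] the increment $\tau_k$ is called $h_k$ and is also required to be $O(\|x_{k+1}-x_k\|)$. We do not need that requirement.

**Algorithm 2.1 (GMBFGS, [4]).** The data are $x_0$, a symmetric positive definite matrix $B_0$, and numbers $\lambda,\delta>0$, $\varepsilon\ge0$ and $0<\sigma_1<\sigma_2<1$. Start with $k=0$ and $\hat g_0=\nabla f(x_0)$.

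**Step 1.** Solve $B_kp_k=-\hat g_k$.

**Step 2.** Consider the conditions
$$
f(x_k+\alpha_kp_k)\le f(x_k)+\sigma_1\alpha_k\nabla f(x_k)^Tp_k,\tag{2.4}
$$
$$
\nabla f(x_k+\alpha_kp_k)^Tp_k\ge\sigma_2\nabla f(x_k)^Tp_k.\tag{2.5}
$$
Use $\alpha_k=1$ if it satisfies (2.4). Otherwise choose $\alpha_k>0$ satisfying both.

**Step 3.** Put $s_k=\alpha_kp_k$ and $x_{k+1}=x_k+s_k$. Stop if $\|\nabla f(x_{k+1})\|\le\varepsilon$.

**Step 4.** Put
$$
\gamma_k=\nabla f(x_{k+1})-\nabla f(x_k),\qquad \eta_k=\frac{\gamma_k^Ts_k}{s_k^Ts_k}+\|\nabla f(x_k)\|.
$$
If $\eta_k>\delta$, put $y_k=\gamma_k+\|\nabla f(x_k)\|s_k$ and $\hat g_{k+1}=\nabla f(x_{k+1})$.

**Step 5.** If $\eta_k\le\delta$, put $y_k=g_{k+1}-g_k$ and $\hat g_{k+1}=g_{k+1}$, using (2.3).

**Step 6.** Put
$$
B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{y_ky_k^T}{y_k^Ts_k},
$$
increase $k$ by one, and return to Step 1.

An *infinite run* is a sequence for which every step is carried out, all derivatives are evaluated in $D$, and the stopping test is never met. Like Theorem 3.1 of [4], our theorem concerns a sequence that the algorithm has generated. It does not assert that every step can always be carried out.

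## 3. Convergence Analysis

All vector norms are Euclidean, and all matrix norms are spectral. Besides Assumptions 1 and 2, we use the following parts of the hypotheses of [4], with their original labels.

**Assumption $H_1$.** The level set $L=\{x: f(x)\le f(x_0)\}$ is a compact subset of $D$.

**Assumption $H_2$.** $\dim N=s>0$.

**Assumption $H_3$.** $f^{(4)}(x^*)[u,u,v,v]>0$ for all nonzero $v\in N$.

**Assumption $H_5$.** $\|B_k\|\le\beta$ for some $\beta$ and all $k$.

**Assumption $H_6$.** $\alpha_k\ge\alpha^*>0$ for all $k$.

The displayed formula of $H_5$ is missing from the copy of [4] available to us. We read it as a bound on both $\|B_k\|$ and $\|B_k^{-1}\|$, since the proofs there use both. In particular, the bound on $\|B_k\|$ is needed for their Lemma 3.4 and their (3.9). We use neither the bound on $\|B_k^{-1}\|$ nor the Lipschitz assumption $H_4$.

The only lemma says that, where $\nabla f$ is small, the modified gradient controls the distance to $x^*$.

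**Lemma 3.1.** *Let Assumptions 1, 2, $H_2$ and $H_3$ hold, and let $\Lambda>0$. There are $a,m>0$, depending only on $f,P,q,K,\Lambda$, such that*
$$
\|\nabla f(x)+\lambda c(x,\tau)\|\ge\lambda m\|x-x^*\|
$$
*whenever $x\in D$, $\|\nabla f(x)\|<a$, $0<\tau\le K\|\nabla f(x)\|$ and $0<\lambda\le\Lambda$.*

**Proof.** Since $h\ge0=h(x^*)$, we have $\nabla h(x^*)=0$, and $W=\nabla^2h(x^*)$ is positive semidefinite. For $v\in N$, the function $v^TG(x)v$ also has its minimum at $x^*$, so $f'''(x^*)[v,v,\cdot\,]=0$. Polarization gives $f'''(x^*)[u,v,\cdot\,]=0$.

Now differentiate $v^T\nabla h=f'''[\mu,\mu-2t,v]$ at $x^*$ in the direction $v$. The terms containing derivatives of $\mu$ or $t$ vanish by the last identity, so
$$
v^TWv=f^{(4)}(x^*)[u,u,v,v]>0\qquad(0\ne v\in N).
$$
Hence $G(x^*)/\Lambda+W$ is positive definite. Let $2m$ be its least eigenvalue.

Let $d=x-x^*\to0$, so that $\tau$ and $\|t\|$ are $O(\|d\|)$. Apply Taylor's formula in (2.2). The odd-order terms of the central difference cancel, and $f^{(4)}$ is uniformly continuous near $x^*$. Thus, uniformly in the admissible $\tau$,
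$$
c(x,\tau)=\nabla h(x)+o(\tau)+O(\tau\|t\|)=Wd+o(\|d\|).
$$
Also $\nabla f(x)=G(x^*)d+o(\|d\|)$, and $d^T\nabla f(x)\ge0$ by convexity. So on some ball $\|d\|\le r$ contained in $D$ and independent of $\lambda$,
$$
d^T\big(\nabla f(x)+\lambda c(x,\tau)\big)\ge\lambda\,d^T\big(\nabla f(x)/\Lambda+c(x,\tau)\big)\ge\lambda m\|d\|^2 .
$$
The Cauchy–Schwarz inequality gives the claimed bound on this ball. Outside the ball, convexity gives
$$
\|\nabla f(x)\|\ge\frac{f(x)-f(x^*)}{\|d\|}\ge a:=\min_{\|e\|=r}\frac{f(x^*+e)-f(x^*)}{r}>0 .\qquad\square
$$

**Theorem 3.1 (Global Convergence).** *Let $B_0$ be any symmetric positive definite matrix, and let $\{x_k\}$ be an infinite run of Algorithm 2.1 satisfying Assumptions 1, 2, $H_1$–$H_3$, $H_5$ and $H_6$. Let $0<\lambda\le\Lambda$, let $a$ be as in Lemma 3.1, and let $M\le\infty$ bound the norms of the vectors $c_k$ used in Step 5. If*
$$
\min\{\delta,\lambda M\}<a,\tag{3.1}
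$$
*then $x_k\to x^*$.*

**Proof.** Convexity and (2.4) give
$$
0\le f(x_{k+1})-f(x_k)-\nabla f(x_k)^Ts_k\le\Big(\frac1{\sigma_1}-1\Big)\big(f(x_k)-f(x_{k+1})\big).\tag{3.2}
$$
So $f(x_k)$ is nonincreasing, the iterates stay in the compact set $L$, and the right side of (3.2) tends to zero. Every cluster point $(x',x'')$ of the pairs $(x_k,x_{k+1})$ therefore satisfies
$$
f(x'')=f(x')+\nabla f(x')^T(x''-x').
$$
Strict convexity forces $x''=x'$. Hence $s_k\to0$, and by Step 1,
$$
\|\hat g_k\|=\frac{\|B_ks_k\|}{\alpha_k}\le\frac{\beta}{\alpha^*}\|s_k\|\to0.\tag{3.3}
$$

Let $x_k\to\bar x$ along a subsequence. We may assume that along it the vectors $\hat g_k$ all come from Step 4 or all come from Step 5.

In the first case $\hat g_k=\nabla f(x_k)$, so $\nabla f(\bar x)=0$ and $\bar x=x^*$.

In the second case $g_k=\hat g_k\to0$. Since $\gamma_{k-1}^Ts_{k-1}\ge0$ by convexity, the switching test and (2.3) give
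$$
\|\nabla f(x_{k-1})\|\le\eta_{k-1}\le\delta,\qquad \|\nabla f(x_k)\|\le\|g_k\|+\lambda M .
$$
Both $x_{k-1}$ and $x_k$ tend to $\bar x$, so $\|\nabla f(\bar x)\|\le\min\{\delta,\lambda M\}<a$. For large $k$ in the subsequence, Lemma 3.1 now gives $\lambda m\|x_k-x^*\|\le\|g_k\|\to0$. Again $\bar x=x^*$.

Thus $x^*$ is the only cluster point of the bounded sequence $\{x_k\}$. $\square$

**Remark 3.1.** For any $\lambda>0$, taking $\Lambda=\lambda$ shows that every sufficiently small $\delta$ works, with a bound independent of $x_0$ and $B_0$. This already contains the result of [4].

Alternatively, suppose that the points $x_k\pm\tau_k\mu(x_k)$ stay in a fixed compact convex set $C\subset D$. This is automatic if $D=\mathbb R^n$. By Taylor's formula we may then take
$$
M=\max_C\|f'''\|\cdot\max_L\|\mu\|\big(\|\mu\|+2\|t\|\big),
$$
which does not depend on $\lambda$ or $\delta$. Taking $\Lambda=1$ shows that every sufficiently small $\lambda$ works, whatever the value of $\delta$.

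**Remark 3.2.** Assumption $H_7$ of [4] is the inequality $\|\nabla f(x_k)\|\ge\rho\|\nabla h(x_k)\|$ with a fixed $\rho>0$. Together with the bound imposed there on $\lambda$, it ensures that $\lambda\|c_k\|\le\theta\|\nabla f(x_k)\|$ at the modified steps, for some $\theta<1$. In that situation (3.3) finishes the proof, without Lemma 3.1 or (3.1), because
$$
(1-\theta)\|\nabla f(x_k)\|\le\|\hat g_k\|\to0 .
$$

However, this inequality between $\nabla f$ and $\nabla h$ never holds throughout a neighborhood of $x^*$. For $0\ne v\in N$ and $\xi\to0$,
$$
\nabla f(x^*+\xi v)=o(\xi),\qquad \nabla h(x^*+\xi v)=\xi Wv+o(\xi),\qquad Wv\ne0 .
$$
Lemma 3.1 is what allows us to do without $H_7$.

## 4. An Example

The statement of Theorem 3.1 in [4] does not repeat the smallness conditions imposed in its proof. The following example shows that the statement is false if both $\delta$ and $\lambda$ are unrestricted.

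Choose $\varphi\in C^\infty(\mathbb R)$ with $\varphi(0)=\varphi'(0)=0$ and
$$
\varphi''(z)=z^2\quad(|z|\le1),\qquad \varphi''(z)=z\quad(z\ge2),\qquad \varphi''(z)>0\quad(z\ne0).
$$
Put
$$
f(w,z)=\psi(w)+\varphi(z),\qquad \psi(w)=\tfrac12w^2+\tfrac14w^4,\qquad P=e_2,\qquad q=1 .
$$
Let $x_0=(\tfrac12,3)$, and let $D$ be a sufficiently large disc. Then $x^*=0$, $u=e_2$ and $\varphi^{(4)}(0)=2$, so Assumptions 1, 2 and $H_1$–$H_3$ hold. The Lipschitz assumption $H_4$ of [4] also holds, since $f$ and $h$ are smooth on $\mathbb R^2$. Take
$$
\lambda=32\varphi'(3),\qquad\delta=3+\varphi'(3),\qquad\sigma_1=0.2,\qquad\sigma_2=0.9,\qquad\varepsilon<\varphi'(3).
$$

On the line $z=3$ the stopping test is never met, and $\mu=\tfrac14e_2$, $t=\tfrac3{16}e_2$. For $0<\tau\le4$ the differences in (2.2) are exact there, so
$$
c=\nabla h=-\tfrac1{32}e_2,\qquad \nabla f+\lambda c=\psi'(w)e_1 .
$$
The run below is therefore the same for all admissible choices of $\tau_k\le4$, however small.

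Consider a step from $(w,3)$ to $(w',3)$ with $0<w'\le w/2\le\tfrac14$. It satisfies (2.4) and (2.5), because
$$
\frac{\psi(w)-\psi(w')}{w-w'}\ge\frac{\psi(w)}w\ge\tfrac14\psi'(w),\qquad\psi'(w')\le\tfrac12\psi'(w).
$$
It leads to Step 5, because $\eta\le\psi''(\tfrac12)+\psi'(\tfrac12)+\varphi'(3)<\delta$.

Choose a symmetric positive definite $B_0$ with first column $4\nabla f(x_0)$. This is possible because the first entry of that column is positive. Then $\alpha_0=1$ and $x_1=(\tfrac14,3)$.

Suppose that all steps up to $x_k=(w_k,3)$ are of the above kind. The secant equation $B_ks_{k-1}=y_{k-1}$ gives
$$
B_ke_1=b_ke_1,\qquad b_k=1+w_k^2+w_kw_{k-1}+w_{k-1}^2\in[1,2].
$$
The unit step therefore stays on the line $z=3$ and leads to
$$
w_{k+1}=w_k-\frac{\psi'(w_k)}{b_k}=\frac{w_kw_{k-1}(w_k+w_{k-1})}{b_k}\in\Big(0,\frac{w_k}2\Big].
$$
This step is again of the above kind, so it is accepted.

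By induction the run is infinite and $\alpha_k=1$ for all $k$. For $k\ge1$ we have $B_k=\operatorname{diag}(b_k,b)$ with a fixed $b>0$, since $B_1$ is positive definite and later updates change only the first diagonal entry. Thus $B_k$ and $B_k^{-1}$ are bounded, $H_6$ holds, and even $H_7$ holds along the iterates. Nevertheless,
$$
x_k\to(0,3)\ne x^* .
$$
Hence condition (3.1) cannot simply be deleted from Theorem 3.1.
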